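# The Elastic Net with a Negative Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the elastic net for the model $y=Ax_0+w$, with $A\in\mathbb R^{m\times n}$ random and $m/n\to\delta<1$, when the ridge parameter $\rho$ is negative. The cost is then non-convex and unbounded below, but the scalar equations that give the asymptotic error for $\rho>0$ can still have solutions. We prove that these solutions count local minimizers. For Gaussian $A$, outside marginal cases, the local minimizers whose training error is at least $|\rho|$ times their test error are in bijection with the solutions that satisfy two explicit inequalities. Their existence and their error are universal over symmetric entry distributions with $4+\epsilon$ moments. For Gaussian $A$ and small $|\rho|$ there is exactly one local minimizer, and it can outperform the optimally tuned LASSO. For a small $\ell_1$ penalty, we locate the sharp value of $\rho$ at which the equations stop being correct.

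## 1 Background and Main Result

Let $y=Ax_0+w$ be a vector of $m$ noisy measurements of a signal $x_0\in\mathbb R^n$. The elastic net [ZH05] is based on the cost

$$\mathcal C(x)=\tfrac12\|y-Ax\|^2+\mathcal P(x),\qquad \mathcal P(x)=\lambda\|x\|_1+\tfrac\rho2\|x\|^2 .$$

For $\rho>0$, Montanari and Nguyen [MN17] showed that the error of its minimizer has a universal limit, determined by a system of scalar equations. Their Lemmas 19 and 20 obtain the solution of this system from the implicit function theorem, on an interval that extends to the left of the LASSO point $\rho=0$. We ask what the system describes there.

There is a statistical reason to ask. A negative ridge offsets the shrinkage caused by the $\ell_1$ term, and whenever the LASSO is accurate, the equations predict that crossing $\rho=0$ lowers the error (Section 1.3). However, if $\rho<0$ and $m<n$, the cost tends to $-\infty$ along the kernel of $A$. The prediction can only concern local minimizers, and there might be none of these, or exponentially many.

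We answer the question by counting the local minimizers in a region defined by the ratio of training error to test error.

### 1.1 Mathematical conventions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_0$ for the size of the support, and $A_S$, $x_S$ for the restrictions to columns or entries in $S$. The soft threshold $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$ acts entrywise. The joint empirical law of two vectors is $\mu(u,v)$, and $\mathcal W_2$ is the Wasserstein distance. For $\psi:\mathbb R^2\to\mathbb R$ pseudo-Lipschitz of order 2, we set $\psi_{\rm av}(u,v)=\frac1n\sum_j\psi(u_j,v_j)$.

"With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $n$.

### 1.2 Main result

The following assumptions hold throughout.

- $m/n\to\delta\in(0,1)$. The signal is deterministic, and its empirical law converges in $\mathcal W_2$ to the law $p_{X_0}$ of a variable $X_0\not\equiv0$.
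- $w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, with $\sigma>0$.
- $\lambda>0$ and $-1<\rho<0$. We put $\chi_c=\sqrt{|\rho|}$ and $k_c=(1-\chi_c)^2$.

We call $A$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/m)$.

For $\tau,\theta>0$, let $\chi=\lambda/\theta$ and $\gamma=\rho/\chi$, and suppose $\gamma>-1$. With $Z\sim\mathcal N(0,1)$ independent of $X_0$, define

$$\hat X=\frac{\eta(X_0+\tau Z;\theta)}{1+\gamma},\qquad k=\frac1\delta\mathbb P(\hat X\ne0),\qquad \psi^*=\mathbb E\,\psi(\hat X,X_0).$$

A *solution* is a pair $s=(\tau,\theta)$ at which $F=(F_1,F_2)$ vanishes, where

$$F_1=\sigma^2+\frac1\delta\mathbb E(\hat X-X_0)^2-\tau^2,\qquad F_2=1-\chi-\frac{k}{1+\gamma}.\tag{1}$$

These are Eqs. (2)–(4) of [MN17], with $\theta=\alpha\tau$. Set $U=(\hat X-X_0)/\tau$, $V=Z-U$ and $[f,g]=\frac1\delta\mathbb E[fg\,\mathbb I(\hat X\neq0)]$, and define

$$\Delta=\big(\chi+\rho+[V,V]\big)\big(1+\gamma-[U,U]\big)+[U,V]^2 .$$

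A solution is *stable* if $\chi>\chi_c$ and $\Delta>0$. It is *unstable* if $\chi<\chi_c$, or if $\chi>\chi_c$ and $\Delta<0$. Otherwise it is *marginal*.

The corresponding quantities for a vector $x$ are

$$\tau(x)^2=\sigma^2+\frac{\|x-x_0\|^2}m,\qquad \chi(x)=\frac{\|y-Ax\|}{\sqrt m\,\tau(x)},\qquad k(x)=\frac{\|x\|_0}m .$$

Thus $\tau(x)^2$ is the test error, and $\chi(x)^2$ is the ratio of training error to test error. We call $x$ *regular* if $\chi(x)\ge\chi_c$. Let $\operatorname{dist}(x,s)=|\tau(x)-\tau|+|\chi(x)-\chi|+|k(x)-k|$.

**Theorem 1.** *Let $A$ be Gaussian.*

*(a) Fix $\epsilon>0$ and a pseudo-Lipschitz $\psi$. W.h.p., for every regular local minimizer $x$ of $\mathcal C$ there is a solution $s$ with $\chi\ge\chi_c$, $\operatorname{dist}(x,s)\le\epsilon$ and $|\psi_{\rm av}(x,x_0)-\psi^*(s)|\le\epsilon$.*

*(b) If $s$ is stable and $\epsilon$ is small enough, then w.h.p. exactly one local minimizer has $\operatorname{dist}(x,s)\le\epsilon$.*

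*(c) If $s$ is unstable and $\epsilon$ is small enough, then w.h.p. no local minimizer has $\operatorname{dist}(x,s)\le\epsilon$.*

*If no solution is marginal, the number of stable solutions is finite, and w.h.p. it equals the number of regular local minimizers.*

**Theorem 2.** *Let the entries of $\sqrt mA$ be i.i.d. from a fixed symmetric law with variance one and a finite moment of some order greater than four. Let $s$ be stable and $\epsilon_0$ small enough, and let $\hat x$ minimize $\mathcal C$ over the shell $\{|\tau(x)-\tau|\le\epsilon_0\}$. Then w.h.p. $\hat x$ is a local minimizer of $\mathcal C$ in $\mathbb R^n$. Moreover $\chi(\hat x)\to\chi$ and $\psi_{\rm av}(\hat x,x_0)\to\psi^*(s)$ in probability, for every pseudo-Lipschitz $\psi$.*

We next follow the LASSO solution into $\rho<0$. Let $(\tau_0,\theta_0)$ be the unique zero of (1) with $\chi=\gamma=0$ (see Lemma 8).

**Theorem 3.** *Let $A$ be Gaussian, and let $s(\rho)$ be the continuation of the unique solution at $\rho=0$.*

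*(a) There is $\rho_0(\lambda)>0$, locally bounded away from zero, such that for $-\rho_0<\rho<0$ the solution $s(\rho)$ is stable and w.h.p. $\mathcal C$ has exactly one local minimizer in $\mathbb R^n$. It is the one that Theorem 2 associates with $s(\rho)$.*

*(b) Let $\mathsf T$ be large, $\lambda<\lambda_0(\mathsf T)$, and $\mathbb B=\{\|x\|^2\le n\mathsf T\}$. Then $s(\rho)$ exists and has $\Delta>0$ for $-2\lambda^2/\theta_0^2\le\rho\le0$. Exactly one $\rho_c$ in this range has $\chi=\chi_c$, and $\rho_c\sim-\lambda^2/\theta_0^2$ as $\lambda\to0$.*

- *If $\rho_c<\rho<0$, then w.h.p. $\mathbb B$ contains exactly one local minimizer, the one associated with $s(\rho)$.*
- *If $\rho<\rho_c$ is close enough to $\rho_c$, then w.h.p. $\mathbb B$ still contains a local minimizer. However, no local minimizer in $\mathbb B$ is regular, and all have $\operatorname{dist}(x,s(\rho))\ge c(\rho)>0$.*

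At $\chi=\chi_c$ one has $k=k_c$, so that $|\rho|$ is the lower Marchenko–Pastur edge for $km$ columns. On both sides of this point $k<k_c$. The failure at $\rho_c$ is therefore not visible from the sign of the bulk spectrum of the Hessian. Our proof detects it through the determinant.

The counting statements are proved only for Gaussian matrices. We do not classify the local minimizers that are not regular.

### 1.3 Illustration: improving on the LASSO

Fix $\alpha=\theta/\tau$ and write $F_1=0$ as $\tau^2=\mathsf F(\tau^2,\alpha,\gamma)$. At a LASSO solution, $\partial\mathsf F/\partial(\tau^2)<1$ [MN17, Section 5.7], and Stein's lemma gives

$$\partial_\gamma\mathsf F=\tfrac2\delta\big(\theta\,\mathbb E|\hat X|-\tau^2\,\mathbb P(\hat X\ne0)\big).$$

Hence making $\gamma$ slightly negative lowers the squared error $\delta(\tau^2-\sigma^2)$ whenever

$$\mathbb E\big[\,|\hat X|\;\big|\;\hat X\ne0\big]>\tau^2/\theta .\tag{2}$$

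The new parameters $\lambda=\chi\theta$ and $\rho=\chi\gamma$, with $\chi$ given by $F_2=0$, fall in the range of Theorem 3(a).

Every LASSO solution has $\alpha>\alpha_{\min}(\delta)>0$ [BM12] and $\mathbb E|\hat X|\ge\mathbb E|X_0|-\sqrt\delta\,\tau$. So (2) holds once $\tau(\sqrt\delta+1/\alpha_{\min})<\mathbb E|X_0|$. If the optimally tuned LASSO is this accurate, it is strictly outperformed by the unique local minimizer of an elastic net with negative ridge.

### 1.4 Related literature

Exact asymptotics and universality in the convex case are developed in [BM12, MN17, HS23]. The benefit of a negative ridge for linear estimators ($\lambda=0$) was pointed out in [KLS20]. On $|x_j|\le\lambda/|\rho|$, our penalty agrees with the minimax concave penalty [Zha10]. For such penalties, uniqueness of stationary points is known for sparse signals under restricted strong convexity [LW17]. Here the signal need not be sparse.

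For non-convex penalties in the proportional regime, Sakata and Xu [SX18] derived the de Almeida–Thouless condition by the replica method. In our problem it reads $\chi>\chi_c$. The closest rigorous result is that of Vilucchio et al. [VDGK25], who identify global minima under a condition of this type by matching Gordon's lower bound with approximate message passing (AMP). Section 4 uses their strategy on a shell. Liu, Adhikari and Pandit [LAP26] study non-convex M-estimators through vector AMP. As far as we know, these approaches do not count local minimizers or exclude them at unstable solutions.

Kac–Rice counts for smooth empirical risks appear in [AMS25, MS26]. Our cost is not smooth, and the Hessian acts on a support that varies with the point. We handle this by integrating jointly over the estimator and its subgradient, the coordinates used by Zhou [Zho14] for the LASSO. The use of a Kac–Rice bound to study a Gaussian matrix conditioned on a critical point comes from work on the TAP free energy [FMM21, CFM23].

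### 1.5 Outline

Section 2 states the intermediate results and deduces Theorem 1. The counting bound and the two lemmas on the conditioned matrix are proved in Section 3. Section 4 proves Theorem 2, without using the earlier sections, and Section 5 proves Theorem 3. Auxiliary lemmas are proved in Section 6, and Section 7 lists the known results that we use.

## 2 Proof of Theorem 1

### 2.1 Coordinates for Stationary Points

Let $x$ be a local minimizer with support $S$, and put $z=x-x_0$, $r=y-Ax$ and $g=A^Tr$. Then

$$g-\rho x\in\lambda\,\partial\|x\|_1,\qquad H_S:=A_S^TA_S+\rho I\succeq0 .\tag{3}$$

Suppose $\chi=\chi(x)>|\rho|$, and set $u=z+g/\chi$. The first condition in (3) is equivalent to

$$x=\frac{\eta(x_0+u;\theta)}{1+\gamma},\qquad \theta=\frac\lambda\chi,\quad\gamma=\frac\rho\chi .\tag{4}$$

We use (4) to regard $x$, $z$, $g=\chi(u-z)$, $\tau=\tau(x)$ and $k=k(x)$ as functions of $(u,\chi)$. Two further functions measure the deviation from the scalar model:

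$$\omega=\frac1\tau\mathcal W_2\big(\mu(x_0,u),\,p_{X_0}\otimes\mathcal N(0,\tau^2)\big),\qquad \xi=\frac{\langle u,z\rangle/m-(1-\chi)\tau^2}{\tau\sigma}.$$

The map (4) is Lipschitz, and Stein's lemma gives $F_2=1-\chi-\mathbb E[Z\hat X]/(\delta\tau)$. Comparing $\|z\|^2/m$ and $\langle u,z\rangle/m$ with their Gaussian values, we obtain

$$\|F(\tau,\theta)\|\le C(\omega+|\xi|)+o(1).\tag{5}$$

Apart from $\delta,\sigma,p_{X_0}$, the constant depends only on upper bounds for $\tau$, $\chi$ and $1/(1+\gamma)$.

For $t>|\rho|$, define

$$\Lambda_k(t)=k\log(t+\rho)+t-1-\log t,\qquad \Lambda_*(k)=\min_{t\ge\chi_c}\Lambda_k(t).$$

Then

$$\Lambda_k'(t)=\frac{k-\kappa(t)}{t+\rho},\qquad \kappa(t):=\frac{(1-t)(t+\rho)}t=k_c-\frac{(t-\chi_c)^2}t .\tag{6}$$

Every solution has $k=\kappa(\chi)$. For $k\le k_c$, the minimum defining $\Lambda_*$ is attained at the unique $\chi_+(k)\ge\chi_c$ with $\kappa(\chi_+)=k$.

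**Lemma 4.** *W.h.p., every local minimizer satisfies $\|x\|^2\le Cn$, $k(x)\le k_c+o(1)$ and $\log\det H_S\le m\Lambda_*(k(x))+o(n)$.*

Let $G$ be $(m-1)\times n$ with i.i.d. $\mathcal N(0,1/m)$ entries, and let $\mathbb Q_{u,\chi}$ be the law of

$$\Gamma=\frac{pp^T}{m\tau^2}+D^{1/2}G^TGD^{1/2},\qquad p=u-z,\quad D=I-\frac{zz^T}{m\tau^2}.\tag{7}$$

Note that $(\sigma/\tau)^2I\preceq D\preceq I$. The central estimate involves the exponent

$$\Sigma(u,\chi)=\Lambda_*(k)-\Lambda_k(\chi)-\frac{\omega^2}{2\delta}-\frac{\xi^2}2 .$$

**Proposition 5.** *Fix a compact $K\subset[\sigma,\infty)\times(|\rho|,\infty)$. Let $\mathcal B$ be a Borel set of pairs $(u,\chi)$ with $(\tau,\chi)\in K$, and let $\mathcal E_{u,\chi}$ be a measurable family of sets of matrices. The probability that some local minimizer has $(u,\chi)\in\mathcal B$ and $A^TA\in\mathcal E_{u,\chi}$ is at most*

$$o(1)+e^{o(n)}\sup_{\mathcal B}\,e^{m\Sigma(u,\chi)}\,\mathbb Q_{u,\chi}(\mathcal E_{u,\chi}).$$

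Take $\mathcal B=\{\Sigma\le-\epsilon\}$ and let $\epsilon\to0$ slowly. We find that w.h.p. every local minimizer with $(\tau,\chi)\in K$ satisfies

$$\frac{\omega^2}{2\delta}+\frac{\xi^2}2\le\Lambda_*(k)-\Lambda_k(\chi)+o(1).\tag{8}$$

We mark the parameters of a given solution $s$ with the subscript $s$. Call $(u,\chi)$ *$\epsilon$-typical* if $|\tau-\tau_s|+|\chi-\chi_s|+\omega\le\epsilon$. Put

$$b=\chi_s+\rho,\qquad \vartheta=\frac{k_s}{(1+\gamma_s)^2}=\frac{\chi_s(1-\chi_s)}b .$$

Then $\vartheta<1$ if and only if $\chi_s>\chi_c$.

**Lemma 6.** *Suppose $\chi_s>\chi_c$. There are $\epsilon,c>0$ such that, for every $\epsilon$-typical pair, the following holds with $\mathbb Q_{u,\chi}$-probability at least $1-e^{-cn}$.*

- *If $\Delta>0$, then $\Gamma_{JJ}+\rho I\succ0$ for all $J\supset S$ with $|J\setminus S|\le\epsilon n$.*
- *If $\Delta<0$, then $\Gamma_{SS}+\rho I$ has a negative eigenvalue.*

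**Lemma 7.** *Suppose $\chi_s>\chi_c$, and let $\epsilon'>0$. There are $\epsilon,c>0$ such that, for every $\epsilon$-typical pair, with $\mathbb Q_{u,\chi}$-probability at least $1-e^{-cn}$, all $d$ with $|\tau(x+d)-\tau_s|\le\epsilon$ satisfy*

$$\tfrac12\langle d,\Gamma d\rangle-\langle g,d\rangle+\mathcal P(x+d)-\mathcal P(x)\ \ge\ \tfrac b2(1-\sqrt\vartheta)^2\|d\|^2-\epsilon'n .\tag{9}$$

When $\Gamma=A^TA$, the left side of (9) equals $\mathcal C(x+d)-\mathcal C(x)$.

The last lemma concerns the scalar system. With $\nu=|\rho|/\lambda$ we have $\chi=\lambda/\theta$ and $\gamma=-\nu\theta$. So $F$ and $\Delta$ are defined for all $\lambda,\nu\ge0$ with $\nu\theta<1$.

**Lemma 8.** *$F$ is $C^1$ in $(\tau,\theta,\lambda,\nu)$, and at a zero of $F$,*

$$\det\frac{\partial(F_1,F_2)}{\partial(\tau,\theta)}=-\frac{2\tau\Delta}{\theta(1+\gamma)^2}.$$

*If $\nu=0$ and $\lambda\ge0$, there is exactly one zero, and it has $\Delta>0$.*

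### 2.2 Conclusion of the Proof

*Part (a).* By Lemma 4, the regular local minimizers have $(\tau,\chi)$ in a fixed compact set. For them $\Lambda_*(k)\le\Lambda_k(\chi)$, so (8) gives $\omega=o(1)$ and $\xi=o(1)$. By (5) and compactness, $(\tau,\theta)$ is within $o(1)$ of a solution with $\chi\ge\chi_c$.

The claim on $\psi_{\rm av}$ follows from (4). So does the claim on $k(x)$, because $X_0+\tau Z$ has a bounded density.

*Part (c).* Suppose $\chi_s<\chi_c$. By (6), $\Lambda_{k_s}'<0$ on $(\chi_s,\chi_c]$, so $\Lambda_*(k_s)<\Lambda_{k_s}(\chi_s)$. The right side of (8) is then negative whenever $\operatorname{dist}(x,s)$ is small, which is impossible.

Suppose instead that $\chi_s>\chi_c$ and $\Delta\ne0$. By Lemma 8, $s$ is an isolated solution. Thus, for small $\epsilon$, the proof of (a) shows that every local minimizer with $\operatorname{dist}(x,s)\le\epsilon$ is $o(1)$-typical. On such pairs $\Sigma\le0$. By Proposition 5, w.h.p. the conclusions of Lemmas 6 and 7 hold at all these minimizers, with $\Gamma=A^TA$. If $\Delta<0$, this contradicts (3).

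*Part (b).* Existence follows from Theorem 2 and part (a). Let $x,x'$ be two local minimizers within $\epsilon$ of $s$, with supports $S,S'$. Both are $o(1)$-typical, so their costs differ by $o(n)$. Then (9) gives $\|x-x'\|^2=o(n)$, and therefore $\|u-u'\|^2=o(n)$.

By (4), for each fixed $t>0$,

$$|S'\setminus S|\le\#\big\{j:\big||x_{0,j}+u_j|-\theta_s\big|\le2t\big\}+\|u-u'\|^2/t^2\le Ctn+o(n).$$

Hence Lemma 6 applies to $J=S\cup S'$, and $\mathcal C$ is strictly convex on the vectors supported in $J$. It follows that $x=x'$.

*The count.* A solution with $\chi\ge\chi_c$ has $\chi<1$, $\theta\le\lambda/\chi_c$ and $\mathbb P(\hat X\ne0)\le\delta k_c<1$. The last two bounds force $\tau\le C$, so these solutions form a compact set. If none is marginal, each is isolated by Lemma 8, and the set is finite. Parts (a)–(c) now give the final assertion. □

## 3 Proof of Proposition 5 and Lemmas 6, 7

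### 3.1 Proof of Proposition 5

Fix a support $S$ and the signs of $x_S$. Take $(r,x_S,g_{S^c})$ as variables, with $r\ne0$ and $\|g_{S^c}\|_\infty\le\lambda$, and set $g_S=\lambda\operatorname{sign}(x_S)+\rho x_S$. The stationary points with this sign pattern are the zeros of

$$\big(r+Az-w,\ A^Tr-g\big)\in\mathbb R^{m+n}.$$

This field is affine and onto as a function of $(A,w)$. Its Jacobian determinant in $(r,x_S,g_{S^c})$ is $\pm\det H_S$, which is almost surely nonzero. So Fact 10 applies.

*Conditioning.* Split $A$ and $w$ into their components along $r$ and orthogonal to $r$, which are independent.

- The vector $A^Tr$ is $\mathcal N(0,\chi^2\tau^2I)$.
- Given $A^Tr=g$, the component of the first equation along $r$ requires an $\mathcal N(0,\sigma^2)$ variable to equal $\|r\|+\langle g,z\rangle/\|r\|$.
- The orthogonal component of $Az-w$ consists of $m-1$ independent $\mathcal N(0,\tau^2)$ variables. Conditioning them to vanish gives the corresponding rows of $A$ the covariance $D/m$.

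Since $g/\|r\|=p/(\sqrt m\,\tau)$, the conditional law of $A^TA$ is (7). The density of the field at zero is

$$(2\pi\chi^2\tau^2)^{-n/2}\,(2\pi\tau^2)^{-m/2}\,\frac\tau\sigma\,\exp\Big(-\frac{\|g\|^2}{2\chi^2\tau^2}-\frac{(\|r\|^2+\langle g,z\rangle)^2}{2\sigma^2\|r\|^2}\Big).$$

Substitute $g=\chi(u-z)$, $\|r\|^2=m\chi^2\tau^2$ and $\|z\|^2=m(\tau^2-\sigma^2)$. The exponent becomes

$$-\frac{\|u-z\|^2}{2\tau^2}-\frac m2\Big(\xi+\frac\sigma\tau\Big)^2=-\frac{\|u\|^2}{2\tau^2}-\frac{m\xi^2}2+m(1-\chi)-\frac m2 .$$

*Change of variables.* At fixed $(x,g)$, integrate over the direction of $r$. Then $(2\pi\tau^2)^{-m/2}dr$ becomes $C_m\chi^{m-1}d\chi$, where $C_m\le\sqrt m\,e^{m/2}$ by Stirling's formula.

Next, at fixed $\chi$, pass from $(x_S,g_{S^c})$ to $u$. This gives $dx_S\,dg_{S^c}=\chi^n(\chi+\rho)^{-|S|}du$. By (4), the sign patterns correspond to a partition of the $u$-space $\mathbb R^n$.

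Let $\phi_\tau$ be the density of $\mathcal N(0,\tau^2I_n)$. Collecting the factors, we obtain, for every nonnegative weight $f=f(u,\chi,A^TA)$,

$$\mathbb E\!\!\sum_{\substack{x\text{ stationary}\\ \chi(x)>|\rho|}}\!\!f\ \le\ \sqrt m\int\frac{\tau}{\sigma\chi}\,\phi_\tau(u)\,e^{-m\xi^2/2-m\Lambda_k(\chi)}\ \mathbb E_{\mathbb Q_{u,\chi}}\big[|\det H_S|\,f\big]\,du\,d\chi .\tag{10}$$

Choose $f$ to be the indicator that $(u,\chi)\in\mathcal B$, that $A^TA\in\mathcal E_{u,\chi}$, and that $|\det H_S|$ obeys the bound of Lemma 4. Imposing the last condition loses only an event of probability $o(1)$.

*The Gaussian integral.* In (10), $\tau$ depends on $u$. Cut its range into $n$ intervals of length $O(1/n)$. On an interval with right endpoint $\tau'$, we have $\phi_\tau\le C\phi_{\tau'}$.

Let $\mathbf Z\sim\mathcal N(0,I_n)$. The quantity $\omega$, computed with $u=\tau'\mathbf Z$ and with $\tau'$ in place of $\tau$, is $n^{-1/2}$-Lipschitz in $\mathbf Z$ and has mean $o(1)$. Gaussian concentration gives, uniformly for bounded $t\ge0$,

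$$\int_{(\tau,\chi)\in K,\ \omega\ge t}\phi_\tau(u)\,du\,d\chi\le e^{-nt^2/2+o(n)}.$$

The terms $\Lambda_*(k)$ and $\Lambda_k(\chi)$ are bounded on $K$. So the region $\omega>M$ contributes $o(1)$ to (10) when $M$ is a large constant. On the region $\omega\le M$, the same estimate gives $\int\phi_\tau\,e^{m\omega^2/(2\delta)}\le e^{o(n)}$. The remaining factors are at most $e^{m\Sigma+o(n)}\mathbb Q_{u,\chi}(\mathcal E_{u,\chi})$, which proves the proposition. □

### 3.2 Proof of Lemma 6

Fix $J\supset S$ with $|J\setminus S|\le\epsilon n$, and restrict $p$, $z$ and $D$ to $J$. Let $W=G_J^TG_J$. By (7), $D^{-1/2}(\Gamma_{JJ}+\rho I)D^{-1/2}$ has the law of $W+\rho I+E$, where

$$E=\rho(D^{-1}-I)+\frac{D^{-1/2}pp^TD^{-1/2}}{m\tau^2}.$$

The matrix $E$ is deterministic and bounded. Its range lies in a plane $\Pi$ containing $z$ and $p$.

We first examine $bI+E$, using

$$D^{1/2}(bI+E)D^{1/2}=bI+\frac{pp^T-\chi_szz^T}{m\tau^2}.$$

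On $\Pi$, one eigenvalue of the right side lies in $[b,C]$. Let $n\to\infty$ and then $\epsilon\to0$. The Gram matrix of $(z,p)/(\sqrt m\,\tau)$ tends to that of $(U,V)$ under $[\cdot,\cdot]$. This is uniform in $J$, because convergence in $\mathcal W_2$ makes the squared entries uniformly integrable. So the product of the two eigenvalues on $\Pi$ tends to

$$(b+[V,V])(b-\chi_s[U,U])+\chi_s[U,V]^2=\chi_s\Delta .$$

Hence, for small $\epsilon$, the least eigenvalue of $bI+E$ on $\Pi$ has the sign of $\Delta$ and is bounded away from zero.

We now compare $W+\rho I$ with $bI$. Since $k_s<k_c$, we have $W+\rho I\succeq cI$ with probability $1-e^{-cn}$. By Fact 15 and $\chi_+(k_s)=\chi_s$, the normalized trace of its inverse is close to $1/b$. By rotation invariance and concentration on the sphere, the compression of $(W+\rho I)^{-1}$ to $\Pi$ is then close to $I/b$. For any fixed tolerance, this holds with probability $1-e^{-c_1n}$, where $c_1$ is independent of small $\epsilon$.

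The inverse of that compression is the Schur complement of $W+\rho I$ onto $\Pi$. So the Schur complement of $W+\rho I+E$ onto $\Pi$ is close to $bI+E$, while its block on $\Pi^\perp$ is positive definite. This proves both claims for a fixed $J$. For small $\epsilon$ there are at most $e^{c_1n/2}$ choices of $J$, and a union bound finishes the proof. □

### 3.3 Proof of Lemma 7

In this proof, $\approx$ and $\gtrsim$ allow additive errors that can be made arbitrarily small by decreasing $\epsilon$. They hold uniformly in $d$, outside an event of probability $e^{-cn}$.

Let $x'=x+d$ and $z'=z+d$. Let $q$ be the cosine of the angle between $(z,\sigma\sqrt m)$ and $(z',\sigma\sqrt m)$. Since $\tau(x')\approx\tau$,

$$\frac{\|d\|^2}m\approx2\tau^2(1-q),\qquad\frac{\langle z,d\rangle}m\approx-\tau^2(1-q),\qquad\frac{\langle d,Dd\rangle}m\approx\tau^2(1-q^2).$$

Apply Fact 11 in the variable $D^{1/2}d$, with a fresh vector $\mathbf Z\sim\mathcal N(0,I_n)$. As $I-D^{1/2}$ has rank at most one, $\|\mathbf Z-D^{1/2}\mathbf Z\|/\sqrt m\approx0$. It therefore suffices to bound from below

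$$\mathcal G=\frac12\Big(\tau\sqrt{1-q^2}-\frac{\langle\mathbf Z,d\rangle}m\Big)_+^2+\frac{\langle p,d\rangle^2}{2m^2\tau^2}+\frac{\mathcal P(x')-\mathcal P(x)-\chi\langle p,d\rangle}m .$$

In the first term use $\frac12a_+^2\ge\beta a-\frac12\beta^2$, with $\beta=\chi\tau\sqrt{1-q^2}$. In the second use $a^2/(2\tau^2)\ge(1-q)\chi a-\frac12(1-q)^2\chi^2\tau^2$. Define

$$u'=qu+\sqrt{1-q^2}\,\tau\mathbf Z,\qquad h_v(x)=\mathcal P(x)+\tfrac\chi2\|x-x_0\|^2-\chi\langle v,x-x_0\rangle .$$

The terms linear in $d$ add up to $(-\chi\langle u',d\rangle+q\chi\langle z,d\rangle)/m$. We also have

$$\chi\tau^2(1-q^2)-\tfrac12\chi^2\tau^2\big[(1-q^2)+(1-q)^2\big]-q\chi\tau^2(1-q)=\chi(1-\chi)\tau^2(1-q).$$

Therefore

$$\mathcal G\gtrsim\chi(1-\chi)\tau^2(1-q)+\frac{h_{u'}(x')-h_{u'}(x)}m .\tag{11}$$

The function $h_v$ is $(\chi+\rho)$-strongly convex. Its minimizer $x(v)$ is given by (4) with $v$ in place of $u$, so $x=x(u)$.

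The empirical law of $(x_0,u,\mathbf Z)$ is close in $\mathcal W_2$ to $p_{X_0}\otimes\mathcal N(0,\tau^2)\otimes\mathcal N(0,1)$. In particular $\mu(x_0,u')$ is close to $\mu(x_0,u)$, uniformly in $q$. Using $F_2(s)=0$, we get

$$\frac{\min h_{u'}}m\approx\frac{h_u(x)}m,\qquad\frac{h_{u'}(x)-h_u(x)}m=\frac{\chi\langle u-u',z\rangle}m\approx\chi(1-\chi)\tau^2(1-q).$$

The constant in (11) cancels, and strong convexity leaves $\mathcal G\gtrsim\frac b{2m}\|x'-x(u')\|^2$.

Finally, Fact 16 gives $\vartheta\|d\|^2/m\gtrsim\|x(u')-x\|^2/m$. By the triangle inequality, $\mathcal G\gtrsim\frac b{2m}(1-\sqrt\vartheta)^2\|d\|^2$. □

## 4 Existence & Universality

Throughout this section $s$ is a solution with $\Delta>0$, and $A$ is as in Theorem 2.

### 4.1 A Lower Bound on Shells

For $\beta>0$ and $a>|\rho|$, let

$$\Psi(\tau,\beta,a)=\beta\tau-\frac{\beta^2}2-\frac a2(\tau^2-\sigma^2)+\frac1\delta\mathbb E\min_{z\in\mathbb R}\Big\{\frac a2z^2-\beta Zz+\mathcal P(X_0+z)\Big\}.$$

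The minimum is attained at $X_0+z=\eta(aX_0+\beta Z;\lambda)/(a+\rho)$. By (1), the point $(\tau_s,\chi_s\tau_s,\chi_s)$ is critical for $\Psi$, with value

$$\mathcal L^*=\tfrac12\chi_s^2\tau_s^2+\tfrac1\delta\mathbb E\,\mathcal P(\hat X).$$

Write $P=[Z,Z]$, $Q=[Z,U]$ and $R=[U,U]>0$. At this point the Hessian of $\Psi$ in $(\beta,a)$ is $-N$, where

$$N=\frac1b\begin{pmatrix}b+P&-\tau_sQ\\-\tau_sQ&\tau_s^2R\end{pmatrix}\succ0 .$$

So for $\tau$ near $\tau_s$ there are continuous maximizers $\beta(\tau),a(\tau)$. The function $\mathcal L(\tau)=\Psi(\tau,\beta(\tau),a(\tau))$ satisfies $\mathcal L'(\tau_s)=0$ and

$$\mathcal L''(\tau_s)=-\chi_s+(1,-\tau_s)N^{-1}(1,-\tau_s)^T=\frac{\chi_s\Delta}{R(b+P)-Q^2}>0 .$$

Choose $\epsilon_0$ so that $\tau_s$ is the only minimizer of $\mathcal L$ on $[\tau_s-\epsilon_0,\tau_s+\epsilon_0]$. Let $\mathcal A=\{|\tau(x)-\tau_s|\le\epsilon_0\}$, and let $\mu_s$ be the law of $(\hat X,X_0)$.

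**Lemma 9.** *For each $\epsilon>0$ there is $c>0$ such that w.h.p. the following holds for all $x\in\mathcal A$. First, $\mathcal C(x)/m\ge\mathcal L(\tau(x))-\epsilon$. Second, $\mathcal C(x)/m\ge\mathcal L^*+c$ whenever $\mathcal W_2(\mu(x,x_0),\mu_s)\ge\epsilon$.*

*Proof.* With $\mathbf Z\sim\mathcal N(0,I_n)$, let

$$\mathcal G_n(x)=\tfrac12\big(\tau(x)-\langle\mathbf Z,x-x_0\rangle/m\big)_+^2+\mathcal P(x)/m .$$

For a deterministic closed set $T\subset\mathcal A$, any constant lower bound on $\min_T\mathcal G_n$ that holds w.h.p. also holds for $\min_T\mathcal C/m$, up to an arbitrarily small loss. To see this, cut $T$ into finitely many closed slices on which $\mathcal P/m$ is nearly constant. On each slice, apply Fact 12 to the matrix $(\sqrt mA,-w/\sigma)$ and the rescaled vectors $(x-x_0,\sigma\sqrt m)$. Then remove the expectation by Gaussian concentration.

Next, use $\frac12t_+^2\ge\beta t-\frac12\beta^2$ and strong convexity of the scalar problems in $\Psi$. Take $\beta=\beta(\tau(x))$, $a=a(\tau(x))$ and $x^\circ=\eta(ax_0+\beta\mathbf Z;\lambda)/(a+\rho)$. The law of large numbers, which is uniform for $(\beta,a)$ in a compact set, gives w.h.p.

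$$\mathcal G_n(x)\ge\mathcal L(\tau(x))+\frac{a+\rho}{2m}\|x-x^\circ\|^2-o(1).$$

The first claim follows by cutting $\mathcal A$ into thin shells. For the second, if $\tau(x)$ is bounded away from $\tau_s$, then $\mathcal L(\tau(x))\ge\mathcal L^*+c$. Otherwise $\mu(x^\circ,x_0)$ is within $\epsilon/2$ of $\mu_s$, so that $\|x-x^\circ\|\ge\epsilon\sqrt n/2$. □

### 4.2 AMP and Proof of Theorem 2

We show that $\min_{\mathcal A}\mathcal C/m\le\mathcal L^*+\epsilon$ w.h.p., for every $\epsilon>0$.

First let $A$ be Gaussian. As in [Bol14], we start AMP at the fixed point of its state evolution. Take $x^0=x_0+\sqrt{\delta(\tau_s^2-\sigma^2)}\,\mathbf 1$ and $r^{-1}=0$, and iterate

$$r^t=y-Ax^t+\frac{k(x^t)}{1+\gamma_s}r^{t-1},\qquad x^{t+1}=\frac{\eta(x^t+A^Tr^t;\theta_s)}{1+\gamma_s}.\tag{12}$$

By Fact 14, for each $t\ge1$ we have $\mu(x^t,x_0)\to\mu_s$, $\|r^t\|^2/m\to\tau_s^2$ and $k(x^t)/(1+\gamma_s)\to1-\chi_s$.

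By Facts 14 and 16, the limits $d_t=\lim_n\|r^t-r^{t-1}\|^2/m$ satisfy $d_{t+1}\le\vartheta d_t$. Since $\vartheta<1$, they tend to zero. So $\|y-Ax^t\|^2/m\to\chi_s^2\tau_s^2$ and $\mathcal C(x^t)/m\to\mathcal L^*$, as $n\to\infty$ and then $t\to\infty$.

Clipping the entries of $x^t-x_0$ at a large constant $M$ moves $x^t$ by an arbitrarily small multiple of $\sqrt n$. Hence the upper bound holds for the minimum over the deterministic set $\mathcal A\cap\{\|x-x_0\|_\infty\le M\}$. Fact 13 transfers it to matrices with bounded entries. A general $A$ is w.h.p. arbitrarily close in operator norm to such a matrix [MN17, Lemma 4]. As $\mathcal A$ lies in a ball of radius $C\sqrt n$, the bound holds for $A$ too.

Together with Lemma 9, this gives $\mathcal C(\hat x)/m\to\mathcal L^*$ and $\mathcal W_2(\mu(\hat x,x_0),\mu_s)\to0$. In particular $\tau(\hat x)\to\tau_s$, so w.h.p. $\hat x$ is interior to $\mathcal A$ and is a local minimizer. Subtracting $\mathcal P(\hat x)$ from the cost gives $\chi(\hat x)\to\chi_s$. □

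## 5 Proof of Theorem 3

We begin with two observations.

*The scalar system.* Fix $\lambda_1\ge0$. Let $K'\subset(0,\infty)^2$ be a compact set whose interior contains the zero of $F$ at $(\lambda,\nu)=(\lambda_1,0)$. For $(\lambda,\nu)$ near $(\lambda_1,0)$, Lemma 8, the implicit function theorem and compactness show that $F$ has exactly one zero $s$ in $K'$. This zero is $C^1$ in $(\lambda,\nu)$ and has $\Delta>0$. Uniformly in these parameters,

$$\|F(\tau,\theta)\|\ge c\,\|(\tau,\theta)-s\|\qquad\text{on }K'.\tag{13}$$

*The residual.* Suppose $\lambda$ is bounded and $\nu\le c(\mathsf T)$. Then w.h.p. every local minimizer in $\mathbb B$ satisfies

$$c\lambda\sqrt n\le\|r\|\le C\lambda\sqrt n,\tag{14}$$

with constants independent of $\lambda$ and $\nu$.

For the upper bound, $\|r\|\le C\|A^Tr\|$ because $\delta<1$, and $\|g\|\le\lambda\sqrt n+|\rho|\|x\|$. For the lower bound, if $|S|\ge c_1n$, use $C\|r\|\ge\|g_S\|\ge\lambda\sqrt{|S|}-|\rho|\|x\|$. If $|S|<c_1n$, then given $A$, the distance from $y$ to the span of $A_S$ exceeds $\sigma\sqrt m/2$ with probability $1-e^{-cm}$. For small $c_1$, a union bound covers all such $S$.

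By (14), all these minimizers have $(\tau,\theta)$ in a fixed compact set. We take $K'$ to contain a neighborhood of it.

*Part (a).* If $x$ is a local minimizer, the quadratic $t\mapsto\mathcal C(tx)$, $t>0$, has a local minimum at $t=1$. Hence

$$0\le\|Ax\|^2+\rho\|x\|^2=\langle y,Ax\rangle-\lambda\|x\|_1 .$$

This gives $\|x\|_1\le\|y\|\|Ax\|/\lambda$. By Fact 15, $\|x\|\le C_1\|Ax\|$, with $C_1$ independent of $\rho$. If $|\rho|C_1^2\le\frac12$, the same display gives $\|Ax\|\le2\|y\|$.

So all local minimizers lie in $\mathbb B$, for some $\mathsf T$ independent of $\rho$. By (14), they are all regular once $|\rho|$ is small. The only solution in $K'$ is then stable, and Theorem 1(a),(b) gives the claim. All constants are locally uniform in $\lambda$.

*Part (b).* Take $\lambda_1=0$, and write $|\rho|=t\lambda^2$ with $0\le t\le2/\theta_0^2$. Then $\nu=t\lambda$ is small, and $\chi_s>\chi_c$ is equivalent to $t\theta_s^2<1$. As $\lambda\to0$, the function $t\mapsto t\theta_s^2$ converges in $C^1$ to $t\theta_0^2$. This gives the unique $\rho_c$ and its asymptotics. It also shows that $s(\rho)$ is stable above $\rho_c$ and unstable below it.

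Let $\rho>\rho_c$. Suppose that a local minimizer in $\mathbb B$ has $\chi<\chi_c$. Then $\chi<\chi_c<\chi_s$, all three are of order $\lambda$, and $|\rho|\le\chi/2$. By (6) and Lemma 4,

$$\Lambda_*(k)-\Lambda_k(\chi)\le\int_\chi^{\chi_c}\frac{(\chi_c-v)^2}{v(v+\rho)}\,dv+o(1)\le\frac{C(\chi_s-\chi)^3}{\lambda^2}+o(1)\le C\lambda(\theta-\theta_s)^2+o(1).$$

Combining this with (5), (8) and (13), we get

$$c(\theta-\theta_s)^2\le C\lambda(\theta-\theta_s)^2+o(1),$$

where $c$ and $C$ do not depend on $\lambda$. For small $\lambda$ this forces $\theta=\theta_s+o(1)$, contradicting $\chi<\chi_c<\chi_s$. So all local minimizers in $\mathbb B$ are regular, and Theorem 1(a),(b) applies.

Now let $\rho<\rho_c$. The set $K'$ contains no solution with $\chi\ge\chi_c$, so Theorem 1(a) excludes regular local minimizers in $\mathbb B$. Theorem 1(c) gives the bound on $\operatorname{dist}(x,s(\rho))$.

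It remains to prove existence. Construct $\mathcal L$ and $\mathcal A$ as in Section 4.1 at $\rho=\rho_c$. For large $\mathsf T$ we have $\mathcal A\subset\mathbb B$. At the two boundary radii, $\mathcal L\ge\mathcal L^*+3c$ for some $c>0$. Since $\mathcal L$ is continuous in $\rho$, the first bound of Lemma 9 gives $\mathcal C/m\ge\mathcal L^*+2c$ on $\partial\mathcal A$ w.h.p., for $\rho$ near $\rho_c$.

For $\rho'$ slightly above $\rho_c$, Theorem 2 provides a point of $\mathcal A$ whose cost at $\rho'$ is at most $m(\mathcal L^*+c)$. Lowering $\rho'$ to $\rho$ can only decrease this cost. So the minimum of $\mathcal C$ over $\mathcal A$ is attained in the interior. □

## 6 Proof of Auxiliary Lemmas

### 6.1 Proof of Lemma 4

By (3), $|S|\le m$.

*The norm.* Fix a unit vector $v$. Then $(A^TA+\rho I)v$ has component $\|Av\|^2+\rho$ along $v$. Given $Av$, its orthogonal component is a centered Gaussian with variance $\|Av\|^2/m$ in each direction. For $t\le|\rho|/4$, it follows that $\|(A^TA+\rho I)v\|\le2t$ has probability at most $(Ct)^{n-1}$.

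The unit vectors with at most $m$ nonzero entries have a $(t/C)$-net of size at most $2^n(C'/t)^m$. Since $\delta<1$, we can fix $t$ so small that w.h.p. $\|(A^TA+\rho I)v\|\ge t$ for all of them. By (3), $\|(A^TA+\rho I)x\|\le\|A^Ty\|+\lambda\sqrt n$. Hence $\|x\|^2\le Cn$.

*The spectrum.* Let $f$ be Lipschitz. The sum of $f$ over the singular values of $A_S$ is $C\sqrt n$-Lipschitz in the Frobenius norm of $A$. So it deviates from its mean by $\epsilon m$ with probability at most $2e^{-c\epsilon^2n^2}$. By a union bound and the Marchenko–Pastur theorem, w.h.p. this sum equals

$$mk\int f(\sqrt v)\,\mathrm{MP}_k(dv)+o(n),\qquad k=|S|/m,$$

simultaneously for all $S$ with $|S|\le m$.

Take $f(v)=(\chi_c-v)_+$. The sum vanishes when $H_S\succeq0$, while the integral is positive for $k>k_c$. Thus $k\le k_c+o(1)$.

Next take $f(v)=\log\max(v^2+\rho,t)$, whose sum bounds $\log\det H_S$ from above. For $k\le k_c$,

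$$k\int\log(v+\rho)\,\mathrm{MP}_k(dv)=\Lambda_k(\chi_+(k))=\Lambda_*(k).$$

Indeed, by Fact 15 the first two expressions have the same derivative $k/(\chi_++\rho)$ in $\rho$, and their difference vanishes as $\rho\to+\infty$. By Dini's theorem, the truncated integrals converge to $\Lambda_*$ uniformly on $[0,k_c]$ as $t\downarrow0$. Continuity in $k$ covers the range $k\le k_c+o(1)$. □

### 6.2 Proof of Lemma 8

Write $B=1+\gamma$. On $\{\hat X\ne0\}$ we have $\partial_\tau\hat X=Z/B$ and $\partial_\theta\hat X=-\tau V/(\theta B)$. Elsewhere both derivatives vanish almost surely. Using $F_2=1-\lambda/\theta-\mathbb E[Z\hat X]/(\delta\tau)$, dominated convergence shows that $F$ is $C^1$.

With $P,Q,R$ as in Section 4.1, the Jacobian matrix at a zero is

$$\begin{pmatrix}2\tau(Q/B-1)&-2\tau^2(Q-R)/(\theta B)\\ (1-\chi-P/B)/\tau&\big(\chi+(P-Q)/B\big)/\theta\end{pmatrix}.$$

Its determinant is $-2\tau/(\theta B^2)$ times

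$$\chi B^2+B(P-2Q+R)-\chi BR-(PR-Q^2)=\Delta .$$

Now let $\nu=0$. At a zero, $R\le1-\sigma^2/\tau^2$ and $[V,V]=k\theta^2/\tau^2>0$, so $\Delta>0$. A zero exists for every $\lambda\ge0$ by [BM12, Proposition 1.4], which shows that the LASSO calibration map $\alpha\mapsto\lambda$ takes all real values when $\delta<1$.

For uniqueness, put $\beta=\tau/\theta$. Every zero is a critical point of

$$\frac\beta2\Big(\tau+\frac{\sigma^2}\tau\Big)-\frac{\lambda\beta^2}2+\frac1\delta\mathbb E\min_z\Big\{\frac{\beta z^2}{2\tau}-\beta Zz+|X_0+z|\Big\}.$$

This function is strictly convex in $\tau$ and concave in $\beta$, so all its critical points have the same $\tau$. At fixed $\tau$, $F_2$ is strictly increasing in $\theta$. □

## 7 Useful Facts

**Fact 10** (Kac–Rice formula; see [AW09, Chapter 6]). *Let $X$ be a nondegenerate Gaussian vector and $O\subset\mathbb R^d$ an open set. Let $H(X,t)\in\mathbb R^d$ be smooth, and affine and onto in $X$ for each $t\in O$. Let $p_t$ be the density of $H(X,t)$. For Borel $f\ge0$, the expected sum of $f(X,t)$ over the nondegenerate zeros $t$ of $H(X,\cdot)$ equals*

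$$\int_O\mathbb E\big[|\det\partial_tH|\,f\ \big|\ H(X,t)=0\big]\,p_t(0)\,dt .$$

**Fact 11** (Gordon's inequality; [TOH15, Theorem 3]). *Let $G$ be $m'\times n$ with i.i.d. $\mathcal N(0,1/m)$ entries. Let $T$ be compact and $h$ continuous, and let $\mathbf Z\in\mathbb R^n$, $\mathbf Z'\in\mathbb R^{m'}$ be independent standard Gaussian vectors. Then*

$$\mathbb P\Big(\min_{v\in T}\big\{\tfrac12\|Gv\|^2+h(v)\big\}<t\Big)\le2\,\mathbb P\Big(\min_{v\in T}\big\{\tfrac1{2m}\big(\|\mathbf Z'\|\|v\|-\langle\mathbf Z,v\rangle\big)_+^2+h(v)\big\}\le t\Big).$$

**Fact 12** ([OT18, Theorem 9.1]). *Let $M$ be $m\times n$ with $m\asymp n$. Let its entries be independent and symmetric, with variance one and uniformly bounded moments of some order greater than four. For any sequence of closed subsets $T$ of the unit ball, w.h.p.*

$$\min_{v\in T}\|Mv\|\ge\mathbb E\min_{v\in T}\big(\sqrt m\|v\|+\langle\mathbf Z,v\rangle\big)-o(\sqrt n).$$

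**Fact 13** ([HS23, Theorem 2.3], applied conditionally on $w$). *Let $T$ be a deterministic subset of $\{\|x-x_0\|_\infty\le M\}$, with $M$ fixed, and let $\varphi$ be bounded with three bounded derivatives. Then $\mathbb E\,\varphi(\min_T\mathcal C/m)$ changes by $o(1)$ when a Gaussian $A$ is replaced by a matrix such that $\sqrt mA$ has independent centered entries with variance one and bounded sixth moments.*

**Fact 14** (State evolution; [BM11, Lemma 1]). *For Gaussian $A$ and the iteration (12), the empirical law of $x_0$ and of the vectors $x^t+A^Tr^t-x_0$, $t\le t_0$, converges in $\mathcal W_2$ to that of $X_0$ and an independent centered Gaussian vector. The covariance of this vector is*

$$\lim_n\frac{\langle r^t,r^{t'}\rangle}m=\sigma^2+\lim_n\frac{\langle x^t-x_0,x^{t'}-x_0\rangle}m .$$

**Fact 15** (Gaussian matrices; [BS10, Ver18]). *Let $A$ be Gaussian and $|S|=km\le m$.*

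- *The singular values of $A_S$ lie within $\sqrt k+t$ of $1$ with probability at least $1-2e^{-mt^2/2}$.*
- *The limiting spectral law $\mathrm{MP}_k$ of $A_S^TA_S$ has lower edge $(1-\sqrt k)^2$. For $\rho>-(1-\sqrt k)^2$, we have $\int(v+\rho)^{-1}\mathrm{MP}_k(dv)=1/(\chi_++\rho)$, where $\chi_+$ is the larger root of $(1-\chi)(\chi+\rho)=k\chi$.*
- *W.h.p., $\|x\|\le C(\|Ax\|+\|x\|_1/\sqrt n)$ for all $x$. This is the usual consequence of the restricted isometry property of order $cn$.*

**Fact 16.** *If $Z,Z'$ are jointly Gaussian, standard, with correlation $q$, and $f$ is Lipschitz, then $\mathbb E(f(Z)-f(Z'))^2\le2(1-q)\,\mathbb Ef'(Z)^2$.*

This follows from the Hermite expansion of $f$ and the inequality $1-q^j\le j(1-q)$.

## References

[AMS25] K. Asgari, A. Montanari, and B. Saeed, *Local minima of the empirical risk in high dimension: general theorems and convex examples*, preprint (2025).

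[AW09] J.-M. Azaïs and M. Wschebor, *Level sets and extrema of random processes and fields*, Wiley, 2009.

[BM11] M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inf. Theory **57** (2011).

[BM12] M. Bayati and A. Montanari, *The LASSO risk for Gaussian matrices*, IEEE Trans. Inf. Theory **58** (2012).

[Bol14] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. **325** (2014).

[BS10] Z. Bai and J. W. Silverstein, *Spectral analysis of large dimensional random matrices*, Springer, 2010.

[CFM23] M. Celentano, Z. Fan, and S. Mei, *Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization*, Ann. Statist. **51** (2023).

[FMM21] Z. Fan, S. Mei, and A. Montanari, *TAP free energy, spin glasses and variational inference*, Ann. Probab. **49** (2021).

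[HS23] Q. Han and Y. Shen, *Universality of regularized regression estimators in high dimensions*, Ann. Statist. **51** (2023); arXiv:2206.07936.

[KLS20] D. Kobak, J. Lomond, and B. Sanchez, *The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization*, J. Mach. Learn. Res. **21** (2020).

[LAP26] S. X. Liu, T. Adhikari, and P. Pandit, *Precise asymptotics of non-convex M-estimators*, arXiv:2611.30798 (2026).

[LW17] P.-L. Loh and M. J. Wainwright, *Support recovery without incoherence: a case for nonconvex regularization*, Ann. Statist. **45** (2017).

[MN17] A. Montanari and P.-M. Nguyen, *Universality of the elastic net error*, IEEE ISIT (2017), complete version.

[MS26] A. Montanari and B. Saeed, *Topological trivialization in non-convex empirical risk minimization*, preprint (2026).

[OT18] S. Oymak and J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Inf. Inference **7** (2018).

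[SX18] A. Sakata and Y. Xu, *Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis*, J. Stat. Mech. (2018).

[TOH15] C. Thrampoulidis, S. Oymak, and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015).

[VDGK25] M. Vilucchio, Y. Dandi, C. Gerbelot, and F. Krzakala, *Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula*, preprint (2025).

[Ver18] R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.

[ZH05] H. Zou and T. Hastie, *Regularization and variable selection via the elastic net*, J. R. Statist. Soc. Ser. B **67** (2005).

[Zha10] C.-H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, Ann. Statist. **38** (2010).

[Zho14] Q. Zhou, *Monte Carlo simulation for Lasso-type problems by estimator augmentation*, J. Amer. Statist. Assoc. **109** (2014).
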